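# Tight Bounds for Multi-Armed Bandits with History-Dependent Experts

Claude

*Autonomous unpublished manuscript*

**Abstract**

Algorithms for bandits with expert advice compete with the advice that each expert actually gave. If the experts learn from rewards, the natural benchmark is what each would have earned on its own. We determine the minimax regret against this benchmark, jointly in the horizon $T$ and in how strongly the experts depend on history. The relevant measure is the agreement parameter $S$ of McMahan and Streeter [MS09], applied to the states in which different histories can leave an expert. It never exceeds the number of states. For $M\ge2$ experts with $S\ge2$ and $MS\le T^{1-\delta}$, the minimax regret is
$$\Theta\big(T\sqrt{\log S}\,/\log T\big).$$
The same rate is exact for deterministic experts with $S$ states once $S\ge(\log_2T)^3$. The upper bound of Feige, Koren and Tennenholtz [FKT17] is already vacuous at $S=\sqrt{\log T}$. Our upper bound combines a filter over all time scales with a direct-sum argument. Our lower bound uses a tree of noise in which gathering evidence about an expert also cancels that evidence.

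## 1 Introduction

In the nonstochastic bandit problem with expert advice, an algorithm chooses one action per round, sees only that action's reward, and tries to earn as much as the best of $M$ experts. EXP4 [ACBFS02] does so with regret of order $\sqrt T$. McMahan and Streeter [MS09] sharpened the bound to $\mathcal O(\sqrt{TS\log M})$, where $S$ is small when the experts agree.

They also identified a limitation. Useful experts often react to the rewards they have seen. Once the algorithm stops following such an expert, it no longer knows what the expert would have done, and the usual bounds say nothing about the expert's performance on its own. Feige et al. [FKT17] showed that sublinear regret is still possible against experts with a constant number of states. Their bound grows with the square root of that number, so it covers only about $\frac12\log_2\log T$ bits of memory.

We find the exact price of memory. An expert that has been abandoned is, in effect, a family of copies of itself, one for each history it might have seen. What matters is how much these copies agree, measured by the formula of [MS09]. The regret grows as $\sqrt{\log S}$, and this remains true up to $S=T^{1-\delta}$.

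| | Regret per round | Example: $S=\sqrt T$ | Reference |
|---|---|---|---|
| Upper bound | $\mathcal O(\sqrt S\,\log\log T/\log^{1/4}T)$ | vacuous | [FKT17] |
| Lower bound | $\Omega(1/\log^{3/2}T)$ | $\Omega(1/\log^{3/2}T)$ | [FKT17] |
| Both | $\Theta(\sqrt{\log S}/\log T)$ | $\Theta(1/\sqrt{\log T})$ | this paper |

Table 1: Bounds for three experts with $S$ states each, where $(\log_2T)^3\le S\le T^{1-\delta}$.

Section 2 gives the model and the main theorem. Section 3 draws some consequences, and Section 4 reviews earlier work. Section 5 proves the upper bound and Section 6 the lower bound.

## 2 Preliminaries

A *problem* consists of a finite action set $\mathcal A$, a set of $M$ experts, and a class $\mathcal C$ of reward sequences $r=(r_1,\dots,r_T)$ with $r_t:\mathcal A\to[0,1]$. The algorithm knows all three, and $\mathcal C$ may contain every sequence. An unknown $r\in\mathcal C$ is fixed before play.

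An expert is a machine with finitely many states, possibly randomized and time-dependent. On each round it chooses an action from its state, sees that action's reward, and updates its state. Let $G_i$ be the total reward of expert $i$ when run alone on $r$, and let $G_{\rm ALG}$ be the algorithm's total reward. Then
$$E[\text{Regret}]=\max_iE[G_i]-E[G_{\rm ALG}].$$

Let $e^r_{i,t}(q)$ be the probability that expert $i$, run alone on $r$, begins round $t$ in state $q$. Define
$$s_{i,t}=\sum_q\sup_{r\in\mathcal C}e^r_{i,t}(q).\tag{1}$$
This is the quantity $s_t$ of [MS09], with states in place of actions and histories in place of experts. It lies between $1$ and the number of states.

Write $\mathcal R(T,M,S)$ for the supremum of the minimax expected regret over problems with all $s_{i,t}\le S$. Write $\mathcal R^{\rm det}(T,M,S)$ for the supremum over problems whose experts are deterministic with at most $S$ states and whose rewards are unrestricted. Clearly $\mathcal R^{\rm det}\le\mathcal R$.

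**Our Main Result**

**Theorem 1** *There is an absolute constant $c_0>0$, and for each $\delta\in(0,1)$ there are constants $C_\delta$ and $T_\delta$, such that the following holds. If $T\ge T_\delta$, $M\ge2$, $S\ge2$ and $MS\le T^{1-\delta}$, then*
$$c_0\,\frac{T\sqrt{\ln S}}{\ln T}\ \le\ \mathcal R(T,M,S)\ \le\ C_\delta\,\frac{T\sqrt{\ln S}}{\ln T}.$$
*If also $S\ge(\log_2T)^3$, both inequalities hold for $\mathcal R^{\rm det}(T,M,S)$.*

**Comparison to Previous Bounds** To our knowledge, the best published bounds are those of [FKT17]. For experts with $S$ states they prove the upper bound $\mathcal O(\sqrt{MS}\,T\log\log T/\log^{1/4}T)$, and for $M=S=3$ they prove the lower bound $\Omega(T/\log^{3/2}T)$. Theorem 1 improves the dependence on $S$ exponentially, removes the dependence on $M$, and shows that the resulting rate is optimal up to a constant.

## 3 Applications

**Choosing Among Learning Rules** Suppose we must choose among a few adaptive rules for serving ads, each storing $B$ bits about past clicks. For $3\log_2\log_2T\le B\le(1-\delta)\log_2T$, the optimal worst-case regret per round is $\Theta(\sqrt B/\log T)$. Thus no single power of $\log T$ describes the problem. With $B=\log^aT$ for $0<a<1$, the rate is $\log^{a/2-1}T$. With $T^{0.1}$ states or with $T^{0.9}$ states, it is $\log^{-1/2}T$.

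**Memory That Is Not Learned** An expert may also store clocks, random seeds, or a model trained in advance. If only $B$ bits of its state depend on the rewards, then (1) is at most $2^B$. The rest of the state does not affect the bound.

## 4 Related Work

The closest work is [FKT17], which studies this benchmark for finite-state policies. Our restart game is a version of their hidden bandit. We also borrow from them the test of a guessed state against a threshold, and the device of encoding state transitions in rewards. Their local repetition lemma says that a bounded sequence is nearly constant at most time scales. We use the underlying decomposition of variance over scales, which also appears in selective prediction [Dru13, QV19].

The lower bound of [FKT17] adapts the multi-scale noise of Dekel et al. [DDKP14], with a constant offset between the good and bad arms. We use a tree of noise as well, but our offsets move with the noise. The way we couple siblings in the tree was suggested by the dyadic model of the Hilbert transform [Pet00].

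For advice that does not depend on history, the parameter of [MS09] has been refined to a chi-squared capacity [ECBMR24, CBEEO24]. Agarwal et al. [ALNS17] combine learning algorithms under a stability assumption, which we do not make. In [dFM06, ADT12] it is the environment that has memory.

## 5 Algorithms and Analysis

We first compete with a single expert whose state is unknown. We prove a bound for large $S$ that scales with the variance of the expert's rewards. A direct-sum argument then gives the bound for every smaller $S$.

**The Restart Game** The game has length $L$ and parameter $S$. An environment specifies a distribution $\mu$ on *reference sequences* $x\in[0,1]^L$. For each round $t$, it also specifies a distribution on *runs*, which are reward sequences for rounds $t,\dots,L$. All these distributions have finite support.

On each round the algorithm either keeps its current run or *launches*, replacing the run by an independent draw. It then receives and observes the run's reward. It must launch on the first round. For each $x$, a launch on round $t$ carries the hidden *label* $x$ with probability $\mu(x)/S$, and in that case it pays $x_t,\dots,x_L$. The algorithm's *gap* is the expected average of $x\sim\mu$ minus its own expected average reward.

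A *procedure* plays a fixed number of consecutive rounds, beginning with a launch and using fresh randomness. A *player* is a procedure judged by its reward. A *sampler* is a procedure that ends by *delivering* either its current run or nothing.

**The Algorithm** Fix $\delta$, and let $K$ be a large integer depending only on $\delta$. Throughout, $L$ is large in terms of $\delta$. Put
$$k=\ln L,\qquad w=\lceil k\rceil^2,\qquad\eta=1/w,\qquad\beta=1/\ln K,\qquad H=\lceil\ln^2k\rceil,$$
$$J=\Big\lfloor\frac{(1-\delta/4)k}{H\ln K}\Big\rfloor,\qquad\ell_j=w^2K^j,\qquad N=w^6\ell_J.$$
Then $N^H=L^{1-\delta/4+o(1)}$ and $\ln w=o(J)$.

A *block* of height $n\le H$ has $N^n$ rounds. If $n\ge1$, it consists of $N$ blocks of height $n-1$, called its *units*. We define a player and a sampler for each height. At height $0$ both launch and play one round, and the sampler delivers the run. Given the player $P$ and sampler $Q$ for units, Figure 1 defines a sampler $\text{FILTER}_j(\gamma)$ on $\ell_j$ consecutive units.

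> **Subroutine FILTER$_0(\gamma)$**
>
> With probability $\eta$, run $Q$ on a uniformly chosen one of the $\ell_0$ units. If it delivers a run, follow that run to the end and deliver it. Play $P$ on all other units.
>
> **Subroutine FILTER$_{j+1}(\gamma)$**
>
> Divide the units into parts $0,\dots,K-1$ of $\ell_j$ units each.
>
> 1. Play $P$ on part $0$. Let $\theta$ be the average reward observed there plus $\gamma/2$.
> 2. With probability $1/2$ let $i_0=1$. Otherwise draw $i_0$ uniformly from $\{1,\dots,K-1\}$.
> 3. At the start of each part $i\ge i_0$, if no run is held, then with probability $\beta$ run FILTER$_j(\gamma)$ on that part. If it delivers a run, *hold* the run and draw an exponential variable $Y$ of mean $1$.
> 4. Follow a held run, writing $y(u)$ for its average reward on unit $u$. Drop it as soon as the sum of $y(u)-\theta$ since delivery falls below $-Y\gamma\ell_j$.
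> 5. Play $P$ on all other units. Deliver the run held at the end, if any.

Figure 1: The filter. The parameter $\gamma$ is a guess at how far $P$ falls short of the reference.

The guess $\gamma$ ranges over the grid $\{\eta,2\eta,\dots,1\}$. The procedures for the next height are as follows.

* The **player** divides the block into $w^5$ epochs of $w\ell_J$ units and runs EXP3 over the epochs. One arm plays $P$ throughout. For each $\gamma$ and $1\le j\le J$, another arm waits a number of units drawn uniformly from $\{0,\dots,\ell_j-1\}$, and then repeats FILTER$_j(\gamma)$ as often as it fits. It plays $P$ on the remaining units.
* The **sampler** tosses a fair coin. On heads it runs $Q$ on a uniform unit. On tails it draws $\gamma$ and a starting unit uniformly, and runs FILTER$_J(\gamma)$ there if it fits. It follows any delivered run to the end of the block and delivers it. It plays $P$ elsewhere.

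With $a$ arms and $n$ rounds, EXP3 has expected regret at most $2.63\sqrt{na\ln a}$ [ACBFS02]. Here $a\le w^2$ and $n=w^5$, so the player's expected average reward is at least that of any arm minus $\eta$.

**Analysis** Fix a reference sequence $x$ with $\mu(x)>0$. Table 2 gives the notation for a block $B$.

| Symbol | Meaning |
|---|---|
| $x(B)$ | average of $x$ on $B$ |
| $v(B)$ | expected average reward of the player on $B$ |
| $g(B)$ | $x(B)-v(B)$ |
| $\pi(B)$ | probability that the sampler on $B$ delivers a run labelled $x$ |
| $\bar g$ | average of $g(u)$ over the units $u$ of $B$ |
| $I(B)$ | the improvement $\bar g-g(B)$ |
| $\mathrm{Var}_B$ | variance of $x(u)$ over the units of $B$ |

Table 2: Notation for the analysis.

Since $P$ is an arm, $I(B)\ge-\eta$. The heads branch of the sampler gives $\pi(B)\ge\frac1{2N}\sum_u\pi(u)$. The next lemma says that if the player cannot reduce a steady gap, then the sampler gains almost a factor $N$.

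**Lemma 2** *Let $\zeta=\delta/40$. There are $K$ and $c\in(0,1)$, depending only on $\delta$, with the following property. Suppose $\bar g\ge1/(4k)$ and*
$$\frac1N\sum_u|g(u)-\bar g|\le c\bar g,\qquad I(B)\le c\bar g,\qquad\mathrm{Var}_B\le c\bar g^2J.\tag{2}$$
*Then there is a set $U$ of at least $(1-\zeta)N$ units such that*
$$\pi(B)\ge\frac1N\sum_u\Big(\frac12+N^{1-\zeta}\mathbf 1\{u\in U\}\Big)\pi(u).$$

**Proof:** Take $\gamma$ in the grid with $|\gamma-\bar g|\le\eta$. Then $\eta/\gamma=o(1)$, and the average of $|g(u)-\gamma|$ is at most $2c\gamma$.

For the analysis only, extend the block periodically. Runs labelled $x$ continue with the periodic extension of $x$, and other runs continue with zeros. A filter can now start at any $s\in\mathbb Z_N$. We write $\langle\cdot\rangle$ for the average over $s\in\mathbb Z_N$ and $j\in\{0,\dots,J-1\}$, and $C_K$ for constants depending only on $K$.

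*Step 1: most scales are flat.* Consider the $\ell_{j+1}$ units starting at $s$, and let $v_0$ be the average of $v$ on part $0$. Let $\Xi_j(s)$ be the least number such that, for every interval $\mathcal U$ of these units,
$$\Big|\sum_{u\in\mathcal U}(v(u)-v_0)\Big|\le\Xi_j(s)\gamma\ell_j,\qquad\Big|\sum_{u\in\mathcal U}(x(u)-\gamma-v_0)\Big|\le\Xi_j(s)\gamma\ell_j.\tag{3}$$
Subtract from $x(u)$ its mean on these units, and let $X$ be the largest absolute prefix sum of the result. Substituting $v=x-g$ gives
$$\Xi_j(s)\gamma\ell_j\le(K+2)X+(K+1)\sum_u|g(u)-\gamma|,\tag{4}$$
where the sum is over the same $\ell_{j+1}$ units.

Set $\ell_{-1}=1$ and partition these units into nested cells of sizes $\ell_i$. For $0\le i\le j+1$, let $d_i(u)$ be the mean of $x$ on the $\ell_{i-1}$-cell of $u$ minus its mean on the $\ell_i$-cell. Since $d_i$ sums to zero on each $\ell_i$-cell, its prefix sums are at most $\sqrt{\ell_i}\,\|d_i\|_2$ in absolute value.

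Let $V_i$ be the average over $s$ of the squared mean of $x$ on the $\ell_i$ units starting at $s$, and put $\sigma_i^2=V_{i-1}-V_i$. The average of $\|d_i\|_2^2$ over $s$ is $\ell_{j+1}\sigma_i^2$, and $\sum_i\sigma_i^2\le\mathrm{Var}_B$. Hence the average of $X/\ell_j$ over $s$ is at most $K\sum_{i\le j+1}K^{-(j+1-i)/2}\sigma_i$. Averaging over $j$ and applying Cauchy–Schwarz gives $\langle X/\ell_j\rangle\le C_K\sqrt{\mathrm{Var}_B/J}$. With (2) and (4),
$$\langle\Xi\rangle\le C_K\sqrt c.\tag{5}$$

*Step 2: the filter is rarely occupied.* Let $\gamma\ell_j\Gamma_j(s)$ be the expectation of $\sum_u(y(u)-v(u))$ for FILTER$_j(\gamma)$ started at $s$, where $y(u)$ is its average reward on unit $u$. Note that $|\gamma\Gamma_j|\le1$. The arm $(\gamma,j)$ uses each starting unit with probability $1/\ell_j$, except for at most an $\eta$ fraction near the ends of epochs. Therefore, for $1\le j\le J$,
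$$\frac1N\sum_s\Gamma_j(s)\le\frac{I(B)+2\eta}{\gamma}\le2c.\tag{6}$$

Consider FILTER$_{j+1}$ started at $s$. Call $\theta$ *accurate* if $|\theta-v_0-\gamma/2|\le\gamma/4$. The executions of $P$ on part $0$ are independent, so by Hoeffding's inequality $\theta$ is accurate with probability at least $1-\eta$. Let $b_i$ be the probability that a run is held at the start of part $i$, and let $b=\frac1K\sum_ib_i$.

Suppose a held run is followed on an interval $\mathcal U$. The dropping rule gives $\sum_{\mathcal U}(y(u)-\theta)\ge-Y\gamma\ell_j-2$. If $\theta$ is accurate, then (3) and $\gamma\ell_j\ge2$ give
$$\sum_{u\in\mathcal U}(y(u)-v(u))\ge\frac\gamma4|\mathcal U|-\gamma\ell_j\big(Y+1+\Xi_j(s)\big).$$
A run held at the start of $n$ parts has $|\mathcal U|\ge(n-1)\ell_j$. The expected number of delivered runs is at most $\beta K$. Units on which $P$ is played contribute zero in expectation, and an inaccurate $\theta$ costs $\mathcal O(\eta/\gamma)=o(1)$ in $\Gamma_{j+1}$. Adding the contributions of the recursive calls, we obtain
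$$\Gamma_{j+1}(s)\ge\frac b4-3\beta-\Xi_j(s)-\frac\beta K\sum_{i=1}^{K-1}\Gamma_j^-(s+i\ell_j),\tag{7}$$
where $\Gamma^-=\max\{-\Gamma,0\}$.

We have $\Gamma_0^-\le\eta/\gamma\le\beta\le1/2$. Dropping $b$ from (7) and summing over $j$ and $s$ therefore gives $\langle\Gamma_j^-\rangle\le6\beta+2\langle\Xi\rangle$. Substituting this and (6) back into (7) gives $\langle b\rangle/4\le2c+6\beta+2\langle\Xi\rangle$. By (5), for $c$ small in terms of $K$,
$$\langle b\rangle\le25\beta,\qquad\langle\Xi\rangle\le1.\tag{8}$$

*Step 3: labelled runs multiply.* Let $\pi_j(s)$ be the probability that FILTER$_j$ started at $s$ delivers a run labelled $x$. In FILTER$_{j+1}$, let $a_i$ be the probability that $\theta$ is accurate, $i\ge i_0$, and no run is held at the start of part $i$. Then $a_i\ge\frac12-b_i-\eta$. The event $i_0=i$ also shows that $a_i\ge1/(4K)$. Considering $b_i\le1/4$ and $b_i>1/4$ separately,
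$$\ln(1/a_i)\le\ln5+4b_i\ln K.$$

By (3), a run labelled $x$ is never dropped if $\theta$ is accurate and $Y\ge\Xi_j(s)$. Splitting according to the part that supplied the final run,
$$\pi_{j+1}(s)\ge\sum_{i=1}^{K-1}a_i\beta e^{-\Xi_j(s)}\pi_j(s+i\ell_j)=\frac1{K-1}\sum_{i=1}^{K-1}Ke^{-D}\pi_j(s+i\ell_j),\tag{9}$$
where $D=\ln\frac K{(K-1)a_i\beta}+\Xi_j(s)\ge0$. By (8), the average of $D$ over $s,j,i$ is at most $\ln\ln K+\mathcal O(1)$. Choose $K$ so that this is at most $\zeta^2(\ln K)/16$.

Unroll (9) from a uniform start, with independent uniform choices of $i$, and end at a uniform unit $u$ among the $\ell_0$ units of FILTER$_0$. Every intermediate start is uniform on $\mathbb Z_N$, and so is $u$. Consider the event that the $J$ values of $D$ sum to at most $(\zeta/2)J\ln K$ and that FILTER$_J$ fits inside the actual block. By Markov's inequality it has probability at least $1-\zeta/2$.

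Let $U$ be the set of $u$ given which this event has probability at least $1/2$. Then $|U|\ge(1-\zeta)N$. The tails branch of the sampler contributes at least
$$\frac1{2w}\cdot\frac\eta2\cdot K^{(1-\zeta/2)J}\cdot\frac1N\sum_{u\in U}\pi(u)$$
to $\pi(B)$. The factor in front of $\frac1N\sum_{u\in U}\pi(u)$ exceeds $N^{1-\zeta}$, because $\ln w=o(J)$. Adding the heads branch completes the proof. ■

Let $\mathrm{Var}(x)$ be the variance of $x_t$ for a uniform round $t$.

**Theorem 3** *Run the player of height $H$ on consecutive blocks, and play arbitrarily on any leftover rounds. If $S\le L^{1-\delta}$, the gap is at most*
$$C_\delta\sqrt{\frac{E_\mu[\mathrm{Var}(x)]}{\ln L}}+\frac2{\ln L}.$$

**Proof:** Fix a block $B^*$ of height $H$. For a reference $x$, let $\epsilon=g(B^*)$, and let $V$ be the variance of $x_t$ on $B^*$. Call $x$ *bad* if $\epsilon\ge1/k$ and $\epsilon^2\ge C_1V/k$, where $C_1=16\ln K/(c\zeta)$. We show that every bad $x$ satisfies
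$$\pi(B^*)\ge L^{1-\delta/2}\mu(x)/S.\tag{10}$$

For a block $B\subseteq B^*$ of height $n$, put
$$f(B)=g(B)-\epsilon/2+(H-n)\eta,\qquad\phi(B)=\max\{f(B),0\}.$$
Bars denote averages over the units of $B$. Since $I(B)\ge-\eta$,
$$f(B)=\bar f-I(B)-\eta\le\bar f\le\bar\phi.\tag{11}$$
Since $H\eta\le\epsilon/4$, we have $\phi\le1$, and $\phi(B)>0$ implies $\bar g\ge\phi(B)+\epsilon/4$.

Walk down from $B^*$, choosing each unit with probability proportional to $\phi$, as in Doob's $h$-transform. We have $\phi(B^*)=\epsilon/2$. By (11), the walk visits a block $B$ with at most $2\phi(B)/\epsilon$ times its probability under the uniform walk.

We claim that (2) holds at most steps. Let $\mathrm{KL}(B)$ be the divergence of the step at $B$ from the uniform step. The expected increase of $\ln\phi$ in this step is
$$\Delta(B)=\mathrm{KL}(B)+\ln(\bar\phi/\phi(B)),$$
and both terms are nonnegative. The expected sum of $\Delta$ along the walk is at most $\ln(2/\epsilon)\le\ln(2k)$. With $\kappa=c/6$, the expected number of steps with $\Delta>\kappa^2$ is therefore $o(H)$.

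Suppose $\Delta(B)\le\kappa^2$. Then $\bar\phi-\phi(B)\le\kappa^2\bar\phi$, and so $\bar\phi\le2\bar g$. By (11), both $I(B)$ and $\bar\phi-\bar f$ are at most $\kappa^2\bar\phi$. Pinsker's inequality gives
$$\frac1N\sum_u|g(u)-\bar g|\le\frac1N\sum_u|\phi(u)-\bar\phi|+2(\bar\phi-\bar f)\le(\sqrt2\kappa+2\kappa^2)\bar\phi\le c\bar g.$$
So the first two conditions of (2) hold.

Under the uniform walk, the expected sum of $\mathrm{Var}_B$ is $V$. The expected number of steps of our walk that violate the third condition is thus at most
$$E_{\rm unif}\sum_{B:\,\phi(B)>0}\frac{2\phi(B)}\epsilon\cdot\frac{\mathrm{Var}_B}{c\bar g^2J}\le\frac{8V}{c\epsilon^2J}\le\zeta H.$$

Hence, in expectation, at least $(1-2\zeta)H$ steps satisfy both (2) and $\Delta\le\kappa^2$. We may assume $c\le\zeta$. By Pinsker's inequality, each such step enters the set $U$ of Lemma 2 with probability at least $1-2\zeta$. At height $0$ we have $\pi=\mu(x)/S$. Applying Jensen's inequality at every step, and paying $\mathrm{KL}(B)$ for the change of measure, gives
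$$\ln\pi(B^*)\ge\ln\frac{\mu(x)}S+(1-5\zeta)H\ln N-H\ln2-\ln(2k).$$
This proves (10).

The sampler does not depend on $x$ and delivers at most one label. Summing (10) shows that bad sequences have $\mu$-probability at most $L^{-\delta/2}$. Every other $x$ has $\epsilon\le1/k+\sqrt{C_1V/k}$. The theorem follows by averaging over $x$ and over the blocks, since the leftover rounds are a fraction $o(1/k)$ of the game. ■

**From Large $S$ to Every $S$** Averaging independent hard environments preserves their gap but shrinks their variance. This lets us apply Theorem 3 with a larger $S$ and a smaller variance.

**Theorem 4** *For $2\le S\le L^{1-\delta}$, the restart game with rewards in $\{0,1\}$ has a strategy whose gap is at most $C_\delta\sqrt{\ln S}/\ln L$ in every environment.*

**Proof:** If $S>\sqrt L$, apply Theorem 3 directly. Otherwise let $\rho$ be the minimax gap. There are finitely many deterministic strategies, the environments form a compact set, and the gap is continuous. By the minimax theorem, some prior on environments gives every strategy an expected gap of at least $\rho$. Let $\bar x_t$ be the mean reference reward on round $t$ under this prior.

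Let $m=\lfloor\ln L/(2\ln S)\rfloor$, and draw $m$ environments independently from the prior. In their *product*, a launch starts an independent run in each of them. The reward is
$$\frac12+\frac1{2m}\sum_{l=1}^m(y^l_t-\bar x_t)\in[0,1],$$
where $y^l_t$ is the reward in environment $l$. References are combined by the same formula. The product has parameter $S^m\le\sqrt L$. By independence, its reference satisfies $E[\mathrm{Var}(x)]\le1/(16m)$. Theorem 3 with $\delta=1/2$ gives a strategy whose expected gap is
$$\mathcal O\Big(\frac1{\sqrt{m\ln L}}+\frac1{\ln L}\Big)=\mathcal O\Big(\frac{\sqrt{\ln S}}{\ln L}\Big).$$

Seen from environment $l$, this is a legal randomized strategy, since the other $m-1$ environments can be simulated. Its expected gap there is at least $\rho$. Its expected gap in the product is therefore at least $\rho/2$, which bounds $\rho$. ■

**Proof of the upper bound in Theorem 1:** Divide time into blocks of length $L=\lfloor T^{1-\delta/2}/M\rfloor$. For large $T$ we have $L\ge T^{\delta/2}$ and $S\le L^{1-\delta/3}$.

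To launch expert $i$ on round $t$, draw the state $q$ with probability $\sup_re^r_{i,t}(q)/s_{i,t}$ and follow the expert from there. This is the exploration distribution of [MS09], moved to states. It dominates $1/S$ times the true law of the state. Hence the law of the resulting rewards dominates $1/S$ times the law of the expert's own rewards from round $t$ onward.

Give the true rewards to the expert, and give the restart strategy independent bits with the same means. This preserves both the domination and all expected rewards. Each block is now a restart game, so Theorem 4 gives one procedure per expert. Run EXP3 over the blocks with these $M$ procedures as arms. The regret is at most
$$C_{\delta/3}\frac{T\sqrt{\ln S}}{\ln L}+2.63\sqrt{TLM\ln M}+L,$$
and the last two terms are $o(T/\ln T)$. ■

## 6 Hard Instances

We build many *lanes* of rewards. An algorithm can stay in its lane or switch to a random other one. Lanes differ by small offsets, which are hidden under common noise at every time scale. Each scale gives a little evidence about the offset after a switch, and an algorithm could keep switching until the evidence happens to be strong. To prevent this, we let the same noise rotate the offsets around a circle. The evidence then telescopes, and it stays bounded for every possible sequence of observations.

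Notation in this section is independent of Section 5. Let $k=\lfloor\log_2T\rfloor$. We use the first $2^k$ rounds and give zero rewards afterwards. Let $c$ be a small absolute constant, and let $k$ be large in terms of $c$. Constants in $\mathcal O(\cdot)$ do not depend on $c$.

**The Construction** Fix an integer $1\le b\le(\log_2k)/100$. Let $n$ be the least integer with $n\equiv2\pmod4$ and $n\ge2\pi\sqrt{bk}/c$. Put
$$\alpha=2\pi/n,\qquad p=k^{-5/4},\qquad R_0=cb\alpha,\qquad R_j=(1-p)(\cos\alpha)R_{j-1}.$$
Then
$$p\le\alpha^2,\qquad k\alpha^2\le c^2,\qquad kR_0\alpha\le c^3,\qquad kR_0^2\le c^4b.\tag{12}$$

There are $N=2^{b-1}nk^2\le k^3$ *slots*, each with a *type* $z\in\mathbb C$. Each $n$-th root of unity is the type of $k^2$ slots, and the other slots have type $0$. So a fraction $q=2^{1-b}$ of the slots have nonzero type. Fix a permutation of the slots, called the *rotation*, that turns every type by the angle $\alpha$. Also fix a partition of the slots into pairs of opposite types.

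The dyadic intervals of rounds form a binary tree of height $k$. At each node $I$, the $N$ lanes occupy the $N$ slots, and there is a common value $W_I$. At a node of height $j$, a lane in a slot of type $z$ has *level*
$$W_I+R_j\operatorname{Re}z.$$
At the root, lane $a$ occupies slot $a$, and $W$ has density $h(x)\propto\exp(-\sqrt{1+x^2}/4)$. Each internal node independently draws noise $\xi=(\xi_0,\xi_1)$ and permutations $\pi_0,\pi_1$. In child $i$, where $0$ is left and $1$ is right, the common value is $W_I+\xi_i$ and the lane from slot $a$ occupies slot $\pi_ia$.

Call a density $F$ on $\mathbb R^2$ *tame* if it is the convolution of $h(\xi_0)h(\xi_1)$ with a compactly supported probability measure. Then $|\partial_iF|\le F/4$, and all derivatives of order at most three are $\mathcal O(F)$. In particular, a bounded translation changes $F$ by a bounded factor.

Consider a node of height $j$, and write $R=R_j$ and $R'=R_{j-1}$. Let $\Phi$ be the set of types with real part at least $1/2$, so that $|\Phi|\ge n/4$. We use the following commuting operators.

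* $\tau_z$ translates a function by $(R\operatorname{Re}z)(1,1)$, and $\mathcal T$ is the average of $\tau_z$ over the slots.
* $\mathcal B_i$ convolves coordinate $i$ with the law of $R'\operatorname{Re}z$ for a uniform slot.
* For $\varphi\in\Phi$, $\mathcal U_{i,\varphi}$ convolves coordinate $i$ with the uniform law on $[-R'\operatorname{Re}\varphi,R'\operatorname{Re}\varphi]$.

Let $g_1$ be the result of applying every $\mathcal B_i$ and $\mathcal U_{i,\varphi}$ once to $h(\xi_0)h(\xi_1)$, and let $g=\mathcal Tg_1$. The density $g$ is tame and symmetric, with variance $\mathcal O(1)$.

With probability $1-p$ the node is *regular*. It draws $\xi$ and $d\in\{-1,1\}^2$ from the joint density
$$f_d=\tfrac14(g-d_0\partial_1g+d_1\partial_0g)\ge g/8,$$
and $\pi_i$ is the rotation to the power $d_i$. Note that
$$\sum_df_d=g,\qquad\sum_dd_0f_d=-\partial_1g,\qquad\sum_dd_1f_d=\partial_0g.\tag{13}$$

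With probability $p$ the node is a *shuffle*. It draws $\xi\sim g$ and two independent uniform permutations. It then picks a child $i$ uniformly and adjusts $\pi_i$ by means of a function $D_i(z,z',\xi)$. This function is odd in $z'$ and averages to zero when $z$ is the type of a uniform slot. Write $D(a,s)$ for its value at the types of slots $a$ and $s$. Independently for each pair $\{s,\bar s\}$, with preimages $\{a,\tilde a\}$, send $a$ to $s$ and $\tilde a$ to $\bar s$ with probability
$$\tfrac12\Big(1+\tfrac{N-1}N\big(D(a,s)-D(\tilde a,s)\big)\Big),$$
and use the opposite assignment otherwise.

Averaging over $\tilde a$ shows that the adjusted permutation satisfies
$$\Pr[\pi_ia=s\mid\xi]=(1+D(a,s))/N.\tag{14}$$
In the same way, two distinct slots go to two given distinct, unpaired slots with probability $1+\mathcal O(1/N)$ times the product of the values (14). For paired targets the probability is $\mathcal O(N^{-2})$.

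The shuffles make a small correction, so that a lane's increments reveal nothing about its slot.

**Lemma 5** *The functions $D_i$ can be chosen so that the joint law of a lane's level increments from a node to its two children does not depend on its slot. They extend to all $|z|\le1$, with values and gradients in $(z,\xi)$ bounded by $k^{-1/5}$.*

**Proof:** First take $D_i=0$. The increments of a lane of type $z$ are $\xi+\Delta$. At a regular node,
$$\Delta=pR'\cos\alpha\operatorname{Re}z\,(1,1)-R'\sin\alpha\operatorname{Im}z\;d=\mathcal O(R\alpha).$$
At a shuffle, $\Delta=\mathcal O(R)$ is independent of $\xi$ and has mean $-R\operatorname{Re}z\,(1,1)$. Expand the density of $\xi+\Delta$ using
$$F(y-\Delta)=F(y)-\operatorname{div}(\Delta F)(y)+\operatorname{div}\int_0^1(1-t)\,\Delta\,\big(\Delta\cdot\nabla F(y-t\Delta)\big)\,dt.$$

The first-order terms along $(1,1)$ cancel because $R=(1-p)R'\cos\alpha$. By (13), the remaining first-order term is a multiple of $\operatorname{div}(-\partial_1g,\partial_0g)=0$. So the density is $g+\operatorname{div}\mathcal E_zg$, where $\mathcal E_z$ collects the integral remainders. This vector-valued linear operator commutes with convolutions. For tame $F$, both $\mathcal E_zF$ and its gradient in $(z,y)$ are $\mathcal O(R^2\alpha^2+pR^2)F=\mathcal O(R^2\alpha^2)F$.

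Let $\bar{\mathcal E}$ be the average of $\tau_z\mathcal E_z$ over the slots. We will make every lane's density equal to $g+\operatorname{div}\bar{\mathcal E}g_1$. After translation by $\tau_z$, the required change is $\operatorname{div}\mathcal H_zg_1$, where
$$\mathcal H_z=\tau_z(\bar{\mathcal E}-\mathcal E_z\mathcal T).$$
The average of $\mathcal H_z$ over the slots is $\mathcal T\bar{\mathcal E}-\bar{\mathcal E}\mathcal T=0$.

For $\varphi\in\Phi$, define $g_{i,\varphi}$ like $g_1$, but omit the factors $\mathcal B_{1-i}$ and $\mathcal U_{i,\varphi}$. Set
$$D_i(z,\varphi,\cdot)=-D_i(z,-\varphi,\cdot)=-\frac n{pq|\Phi|R'\operatorname{Re}\varphi}\cdot\frac{(\mathcal H_zg_{i,\varphi})_i}g,$$
and let $D_i=0$ for all other target types. This function has the required oddness and zero average. Its values and gradients are $\mathcal O(R\alpha^2/(pq))\le k^{-1/5}$.

For any function $X$, its translate by $R'\operatorname{Re}\varphi$ in coordinate $i$, minus its opposite translate, equals $-2R'\operatorname{Re}\varphi\,\partial_i\mathcal U_{i,\varphi}X$. By (14), adjusting child $i$ therefore changes the translated density by
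$$\frac p2\cdot\frac qn\sum_{\varphi\in\Phi}(-2R'\operatorname{Re}\varphi)\,\partial_i\mathcal B_{1-i}\mathcal U_{i,\varphi}\big(gD_i(z,\varphi,\cdot)\big)=\partial_i(\mathcal H_zg_1)_i.$$
Summing over $i$ gives the required change. ■

Next we bound what switching can reveal.

**Lemma 6** *Fix a nonempty set of switch times, dividing the rounds into runs, and fix the lane of the first run. Draw the lanes of the other runs uniformly and independently, conditioned on consecutive lanes being different at some fixed subset of the switches. On each round, observe the leaf level of the current lane. If $z$ is the root type of the last run's lane, then $E[\operatorname{Re}z\mid\text{observations}]\le\mathcal O(c)$.*

**Proof:** Call a node *pure* if it lies within one run, and *mixed* otherwise. For a node $I$ of height $j$, let $z,z'$ be the types at $I$ of the lanes used on its first and last rounds. Put
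$$U_I=W_I+R_j\operatorname{Re}(z+z')/2.$$
At a leaf this is the observation. It suffices to prove the bound conditionally on all the $U_I$, so fix their values.

Consider the joint density of all differences $U_{\rm child}-U_{\rm parent}$ inside $I$, when its first and last lanes occupy slots $a,a'$ at $I$. Let $Z_I(a,a')$ be this density, summed over the permitted slots of the runs in between. It is zero if no assignment is permitted. For pure $I$, Lemma 5 and induction show that $Z_I(a,a')$ is a constant times $\mathbf 1\{a=a'\}$.

For mixed $I$, let $a_1,a_2$ be the slots at $I$ of the lanes at the two ends of the left child. Let $a_3,a_4$ be those for the right child, and let $z_1,\dots,z_4$ be their types. Let $y\in\mathbb R^2$ be the two differences of $U$ from $I$ to its children. Since the $\pi_i$ are bijections,
$$Z_I(a_1,a_4)=\sum_{a_2,a_3}\chi(a_2,a_3)\sum_{\pi_0,\pi_1}f_\pi(y-e)\,Z_0(\pi_0a_1,\pi_0a_2)\,Z_1(\pi_1a_3,\pi_1a_4).\tag{15}$$
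Here $Z_0,Z_1$ belong to the children, and $f_\pi$ is the joint density of the noise and the permutations. The factor $\chi$ is $\mathbf 1\{a_2=a_3\}$ if there is no switch at the midpoint, and is $1$ or $\mathbf 1\{a_2\ne a_3\}$ otherwise. With $z_l'$ denoting the types in the children,
$$2e_0=R'\operatorname{Re}(z_1'+z_2')-R\operatorname{Re}(z_1+z_4),\qquad2e_1=R'\operatorname{Re}(z_3'+z_4')-R\operatorname{Re}(z_1+z_4).$$

Put $A_j=R_j/(2\alpha)\le cb/2$, and define $\rho_I$ by
$$Z_I(a,a')=\exp\big(A_j\operatorname{Im}(z-z')+\rho_I(a,a')\big).$$

*Claim.* Let $I$ be mixed, of height $j$. Change one argument of $\rho_I$ so that the new pair has distinct slots. Let $\Delta=2$ if the old pair had equal slots. Otherwise let $\Delta$ be the larger of $\alpha$ and the distance between the old and new types. Then
$$\rho_I(\text{old})-\rho_I(\text{new})\le\lambda_j\Delta,\qquad\text{where }\lambda_j=cb(1+j/k).\tag{16}$$

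We argue by induction on $j$. For the mixed children, (16) has two consequences.

1. Any value of $Z$ is at most $e^{\mathcal O(cb)}\le k^{0.01}$ times any off-diagonal value.
2. Rotating both slots of an off-diagonal pair changes $\rho$ by $\mathcal O(cb\alpha)$.

We change $a_4$; the argument for $a_1$ is the same. Indices in (15) that belong to the same run as $a_4$ change with it. Call a summation index *free* if its run is neither that of $a_1$ nor that of $a_4$.

Set aside the terms in which a free index equals the old or new slot of a different run. By consequence 1, their total is at most $\mathcal O(k^{0.05}/N)$ times the remaining new terms, which is a fraction $\mathcal O(k^{-6/5}\Delta)$. We compare the remaining terms one by one, after dividing by $\exp(A_j\operatorname{Im}(z_1-z_4))$. In each of them $\chi=1$ after the change.

*The regular part.* Regular nodes contribute $\sum_dM_dN_d$ to a term. Here $N_d$ is $\exp(\rho_0+\rho_1)$ evaluated at the rotated slots, and $M_d$ is $f_d(y-e)$ times the exponentials involving $A_j$ and $A_{j-1}$.

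Put $u_l=R\operatorname{Re}z_l/2$, and regard the $z_l$ as variables in the unit disc. The following expansions hold together with their first derivatives in these variables, uniformly in $y$. First,
$$e=(u_2-u_4,\ u_3-u_1)+\mathcal O(R\alpha).$$
The exponent in $M_d$ is
$$A_j\operatorname{Im}(z_3-z_2)+d_0(u_1-u_2)+d_1(u_3-u_4)+\mathcal O(R\alpha).$$
By (13), the first-order terms in $M=\sum_dM_d$ add up to
$$-(u_2-u_4)\partial_0g-(u_3-u_1)\partial_1g-(u_1-u_2)\partial_1g+(u_3-u_4)\partial_0g=(u_3-u_2)(\partial_0g-\partial_1g).$$
The outer slots have cancelled, which is the purpose of the construction. Thus
$$\ln M=\ln g(y)+\Psi(z_3)-\Psi(z_2)+\mathcal O(R^2+R\alpha),\tag{17}$$
where $\Psi$ is linear with gradient at most $A_j+R\le cb$. By (12), the remainder is $\mathcal O(c^3b/k)$.

The weights $M_d/M$ have gradient $\mathcal O(R)$. By consequence 2, the new values $N_d$ agree up to a factor $1+\mathcal O(cb\alpha)$. The change in the weights therefore affects $\ln\sum_dM_dN_d$ by only $\mathcal O(Rcb\alpha\Delta)=\mathcal O(c^4b\Delta/k)$.

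It remains to account for the changes in $\Psi$ and in $N_d$. Only one of them occurs in each case.

* If the right child is mixed, one argument of $\rho_1$ changes and $z_2,z_3$ do not.
* If the right child is pure and there is no switch at the midpoint, one argument of $\rho_0$ changes and $z_2=z_3$ throughout.
* If the right child is pure and there is a switch at the midpoint, $\Psi(z_3)$ changes and $N_d$ does not.

In every case, the logarithm of the old regular part exceeds that of the new one by at most $(\lambda_{j-1}+\mathcal O(c^3b/k))\Delta$.

*The shuffle part.* Sum over the images of the at most two relevant slots in each child. By consequence 1 and the marginals described at (14), the old shuffle part is at most $\mathcal O(pk^{0.03})$ times the new regular part. This is enough when $\Delta=2$.

Otherwise, up to relative error $\mathcal O(1/N)$, the summands depend on the source slots only through $D_i$, $g(y-e)$ and the normalizing exponential. These have logarithmic gradient $\mathcal O(b)$ in the types. Paired targets have total probability $\mathcal O(1/N)$. Relative to the new regular part, the shuffle part therefore changes by
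$$\mathcal O\big(pk^{0.03}(b\Delta+1/N)\big)=\mathcal O(k^{-6/5}\Delta).$$

For small $c$ and large $k$, we have $\mathcal O(c^3b/k+k^{-6/5})\le cb/k$. This proves (16).

At the root, the posterior of the last run's slot is proportional to $Z$ times the density of $U_{\rm root}$. That density varies by a factor $e^{\mathcal O(R_0)}$. The posterior is thus within a factor $e^{\mathcal O(cb)}$ of uniform, except that one slot may have smaller mass. Since $\operatorname{Re}z$ has uniform mean zero and vanishes outside a fraction $2^{1-b}$ of the slots, its posterior mean is at most
$$2^{1-b}\big(e^{\mathcal O(cb)}-1\big)+o(1)=\mathcal O(c).$$
■

**Proof of the lower bounds in Theorem 1:** Take $m$ independent copies of the tree, where $bm\le k$. A lane is now an $m$-tuple of lanes, and $Y_t(a)$ is the sum of its $m$ leaf levels on round $t$. Let $\Lambda=\sqrt{mk}/c$, and let $y_t(a)$ be $\frac12+Y_t(a)/\Lambda$ clipped to $[0,1]$.

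*The experts.* There are $N^m$ actions. On each round $t\ge2$, assign lanes to actions by an independent uniform bijection $\sigma_t$. The action $\sigma_t(a)$ has reward
$$\frac{\min\{\lfloor Ty_t(a)\rfloor,\,T-1\}}T+\frac{\sigma_{t+1}(a)-1}{TN^m}.$$
This is within $2/T$ of $y_t(a)$, and it announces the lane's next action. An expert's state is its next action, and it always plays the announced one.

Call a lane *good* if all its $m$ root types have positive real part, and *bad* if all have negative real part. Let $\sigma_1$ be uniform subject to sending the good and bad lanes to two fixed sets of actions, in random order. There is one expert for each set. It starts either at a uniform action in its set or at a fixed one. In both versions, one expert follows a uniform good lane. For $M>2$, repeat these experts.

*The regret.* Show the algorithm the announced action and all $m$ levels of the lane it plays, which can only help it. If it plays the announced action, it stays in its lane. Otherwise it moves to a uniform different lane.

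The announcements are uniform and independent of the levels. Fix them and the algorithm's randomness. The switch times up to round $t$ are then a function of the observed levels. So the posterior of the lanes is the same as if those switch times had been fixed in advance.

Let $\omega\ge1/2$ be the average of $|\operatorname{Re}z|$ over the $n$-th roots of unity. Let $O(a)$ be the sum of the real parts of the $m$ root types of lane $a$. The good expert has $E[O]=m\omega$. For the algorithm's lane $a_t$ there are two cases.

* Suppose it has switched by round $t$. Extend its current run to the end. Condition on the first lane, on all observations, and on the lanes used in all copies but one. Lemma 6 applies to the remaining copy. Summing over the copies, this case contributes at most $\mathcal O(cm)$ to $E[O(a_t)]$.
* Suppose it has not switched. The variable $O(a_1)$ is symmetric, and $E|O(a_1)|\le m\omega$. This case contributes at most $E[\max\{O(a_1),0\}]\le m\omega/2$.

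Leaf offsets are close to root offsets. Along the path to leaf $t$ in one copy, a shuffle occurs with probability at most $kp=o(1)$. Without a shuffle, all lanes turn through the same sum of $k$ independent symmetric steps $\pm\alpha$, whose expected absolute value is at most $\alpha\sqrt k\le c$.

Clipping also has little effect. The total offset is at most $mR_0\le\Lambda/4$. By Chebyshev's inequality, the sum of the common values exceeds $\Lambda/4$ in absolute value with probability $\mathcal O(c^2)$.

The expected regret on each of the first $2^k\ge T/2$ rounds is therefore at least
$$\frac{mR_0}\Lambda\Big(\frac\omega2-\mathcal O(c)\Big)-\frac4T=\Omega\Big(\frac{\sqrt{bm}}k\Big),\tag{18}$$
once $c$ is fixed small enough.

*The parameters.* For $\mathcal R$, take $b=1$ and $m=\lfloor\log_2S\rfloor$. Use uniform starting actions, and let $\mathcal C$ be the set of reward sequences that the construction can produce. On every such sequence and every round, each expert's state is uniform on a fraction $2^{-m}$ of the actions. Hence $s_{i,t}\le2^m\le S$.

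For $\mathcal R^{\rm det}$, take $b=\lfloor(\log_2k)/100\rfloor$ and $m=\lfloor\ln S/(3\ln k)\rfloor\ge1$, and use fixed starting actions. The experts are deterministic and have $N^m\le S$ states.

In both cases $bm=\Omega(\ln S)$, so (18) gives the lower bound. ■

## 7 Conclusions

Against history-dependent experts, the minimax regret is $\Theta(T\sqrt{\log S}/\log T)$, where $S$ measures the agreement among an expert's possible histories. The result holds from $S=2$ up to $MS=T^{1-\delta}$.

Three questions are not settled here. For deterministic experts with fewer than $(\log_2T)^3$ states, we prove only the upper bound. We do not determine the rate when $MS$ is within a factor $T^{o(1)}$ of $T$, or larger. Finally, the algorithm of Theorem 3 is explicit and already optimal when $S$ is polynomial in $T$, but for smaller $S$ our optimal strategy comes from the minimax theorem, and an efficient version would be valuable.
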